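# On Learning Gaussian Multi-index Models with a Frozen Random Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the hidden subspace of a Gaussian multi-index model when the student's link function is drawn at random and never trained. Bietti, Bruna and Pillaud-Vivien showed that freezing the link at its true value can create local optima that miss the subspace, and asked whether a random link behaves better. We show that the answer is decided by the width $r$ of the student. For every target whose $q$ directions are visible at degree $D$, a Gaussian link of degree $D$ and width $r\ge Cq\log D$ gives, with probability $1-e^{-cr^2}$, a landscape in which every local maximum contains the hidden subspace. No link of width below $2q$ works for all targets, and the factor $\log D$ is necessary for Gaussian links. With complex weights, width $q$ suffices almost surely. The saddles can be degenerate of any order, and we prove a functional inequality that treats all of them at once. It implies that Langevin dynamics on the empirical loss recovers the subspace from every starting point, with $\tilde O(d^{\max(s^*-1,1)})$ samples and time, where $s^*$ is the leap exponent.

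## 1. Introduction

### 1.1. Background

In a multi-index model, the label depends on an input in $\mathbb R^d$ only through a hidden subspace of dimension $q\ll d$. Finding this subspace by local search is the basic example of feature learning. A common scheme trains the first layer while the rest of the network stays at its random initialization, and fits the upper layers afterwards.

Bietti, Bruna and Pillaud-Vivien [BBP23] gave reasons to doubt that this can work for general targets. They proved that population gradient flow finds the subspace when the link is refitted at every instant. They also showed that a frozen link, even the true one, can produce local optima that miss part of the subspace. This led them to the *random recovery problem* [BBP23, Section 4.5]. If the frozen link is random, is the landscape benign? Can some procedure of this kind find all hidden directions, with a probability that does not vanish as $q$ and $d$ grow? We answer both questions, and we also obtain finite-sample guarantees.

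### 1.2. Going beyond the planted model

Let $\mathcal S(d,r)=\{W\in\mathbb R^{d\times r}:W^\top W=I_r\}$ and $\gamma_d=\mathcal N(0,I_d)$. Let $x\sim\gamma_d$, $W_*\in\mathcal S(d,q)$ and $u=W_*^\top x$. The label $y\in\mathbb R^m$ is square integrable, and its law given $x$ depends only on $u$. The *target* is $f^*(u)=\mathbb E[y\mid u]$.

The student is $\bar f(W^\top x)$ with $W\in\mathcal S(d,r)$. We call $r\ge q$ its *width* and assume $d>2r$. Since $W^\top x\sim\gamma_r$, minimizing the squared error amounts to maximizing
$$L(W)=\mathbb E\,[\,y\cdot\bar f(W^\top x)\,].$$
Put $M=W_*^\top W$. We call $W$, or $M$, *complete* if $MM^\top=I_q$, and *deficient* otherwise. A complete $W$ spans all hidden directions, so only an $r$-dimensional regression remains. The landscape is *benign* if every local maximum, strict or not, is complete.

Let $(H_\alpha)$ be the orthonormal tensorized Hermite basis. Given weights $\mathsf c_k>0$ and $D\ge2$, the *Gaussian link of degree $D$* is
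$$\bar f=\sum_{1\le|\alpha|\le D}\sqrt{\mathsf c_{|\alpha|}}\;\chi_\alpha H_\alpha,\qquad \chi_\alpha\ \text{i.i.d. }\mathcal N(0,I_m).$$
Its covariance is a truncation of the isotropic Hermite kernel used in [BBP23].

### 1.3. Loss representation

We equip $\mathbb R^m$-valued polynomials with the Fock inner product, for which the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal in each output coordinate. This inner product is rotation invariant. Define
$$\phi(z)=\sum_{1\le|\alpha|\le D}\chi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad F(a)=\sum_{1\le|\alpha|\le D}\sqrt{\mathsf c_{|\alpha|}}\;\mathbb E[yH_\alpha(u)]\,\frac{a^\alpha}{\sqrt{\alpha!}},$$
for $z\in\mathbb R^r$ and $a\in\mathbb R^q$.

**Proposition 1.** *We have $L(W)=\ell(M):=\langle\phi,F\circ M\rangle$.*

*Proof.* Integrating out the component of $x$ orthogonal to $W_*$ gives
$$\mathbb E\big[y\,e^{z\cdot W^\top x-|z|^2/2}\big]=\mathbb E\big[y\,e^{Mz\cdot u-|Mz|^2/2}\big].$$
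Expand both sides with the Hermite generating function and compare homogeneous parts. The coefficient of $z^\alpha/\sqrt{\alpha!}$ in $F\circ M$ is then $\sqrt{\mathsf c_{|\alpha|}}\,\mathbb E[yH_\alpha(W^\top x)]$. ∎

In particular,
$$\frac{d^j}{d\tau^j}\,\ell(M+\tau v\theta^\top)\Big|_{\tau=0}=\big\langle\phi,\;\big((\partial_v^jF)\circ M\big)\,(\theta\cdot z)^j\big\rangle.\tag{1}$$
This formula explains the results below. For $\theta\in\ker M$ and $j\ge2$, the right side is a random form in at least $r-q$ variables. Unless it vanishes identically, it has constant sign with probability at most $e^{-cr^2}$. There are only $D^{O(qr)}$ essentially different pairs $(M,v)$.

### 1.4. Main Results

**First main result: the critical width.**

**Theorem (informal version of Theorems 7 and 10).** *For every target visible at degree $D$, the Gaussian link gives a benign landscape with high probability once $r\gtrsim q\log D$. This order is sharp when $D$ is bounded, and when $q\ge2$ and $D\gtrsim q^3$. Every link of width $r<2q$ fails on some target.*

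Thus a benign landscape does not require learning the link. A moderately wider first layer is enough. If the weights are complex, no extra column is needed, whatever the degree (Theorem 11).

**Second main result: dynamics and sample complexity.**

**Theorem (informal version of Theorems 8 and 12).** *For $r\gtrsim q\log D$, full-batch Langevin dynamics recovers the subspace from every initial condition, with $\tilde O(d^{\max(s^*-1,1)})$ samples and time.*

The dynamics runs on one fixed loss at one fixed temperature. For $s^*\ge2$, the time matches the population bound of [BBP23] up to logarithms. The sample size is then smaller, by a factor $d$ up to logarithms, than their heuristic estimate $d^{s^*}$.

### 1.5. Further Related Works

**Frozen links.** Dudeja and Hsu [DH18] showed that a single frozen neuron finds one hidden direction. Şimşek, Bendjeddou and Hsu [SBH25] find all directions of an additive target with orthogonal indices using $O(q\log q)$ independent neurons, by coupon collection. They also exhibit failures for correlated indices. Ben Arous, Gerbelot and Piccolo [BGP24] study Langevin dynamics on the Stiefel manifold for multi-spiked tensor PCA.

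**Sample complexity.** The rate $d^{s-1}$ is that of online SGD for single-index models [BGJ21] and of Langevin dynamics for tensor PCA [BGJ20]. Abbe, Boix-Adserà and Misiakiewicz [ABM23] conjectured that the leap governs SGD, and proved the rate $d^{s^*-1}$ for nested monomials. Other gradient-based guarantees treat generic low-exponent targets [ZWFL25] or orthogonal ones [ZXDF26]. We know of no earlier finite-sample guarantee for a single gradient dynamics that covers all targets. Sequential spectral algorithms do cover them, at the rate $d^{\max(k^*/2,1)}$, where $k^*$ is the generative leap [DLB25]. We do not improve on that rate.

**Techniques.** Escaping along kernel directions is familiar from low-rank factorization [BVB16]. Lemma 2 is an elementary, perturbation-stable form of an estimate of Helffer and Nier [HN05] for Witten Laplacians with polynomial potentials. Using small Fisher information in place of mixing follows [BCESZ22] and [LMRRW24]. Liu [Liu21] used complex analysis to exclude spurious minima in complex-valued networks with quadratic activations.

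### 1.6. Roadmap through the Article

Section 2 collects the tools. Section 3 proves the positive results on the landscape and the dynamics. Section 4 treats narrow students, and Section 5 treats finite samples. Four self-contained proofs are in the Appendix.

**Notations.** The constants $C_0,c_0$ are numerical. The constants $C,c,K$ may depend on the law of $(u,y)$, the realized link, $s$ and $\eta$, but never on $d$, $n$ or $\beta$. We write $\|\nabla^jP(\xi)\|=\max_{|\zeta|=1}|\nabla^jP(\xi)[\zeta^{\otimes j}]|$. For a smooth function $E$ on $\mathbb R^{d\times r}$, we set $\|E\|_*=\sup_{\mathcal S(d,r)}(\|\nabla E\|+\|\nabla^2E\|)$, with Euclidean derivatives.

## 2. Preliminaries

### 2.1. The leap exponent

The target is *visible at degree $D$* if $\partial_vF\not\equiv0$ for all $v\ne0$. Equivalently, its Hermite truncation has intrinsic dimension $q$. Every target of intrinsic dimension $q$ is visible at some degree. For a visible target and a proper subspace $V\subset\mathbb R^q$, set
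$$s(V)=\min\{j\ge1:\ (\partial_v^jF)|_V\not\equiv0\text{ for some }v\in V^\perp\},\qquad s^*=\max_Vs(V)\le D.$$

This is the largest leap exponent, in the sense of [BBP23], of the truncated target. That exponent is $\max_ks(W_{k-1})$ along a flag in which $W_k$ adds the directions occurring in the terms of order $s(W_{k-1})$ in $W_{k-1}^\perp$. Given $V$, take the first $k$ with $W_k\not\subset V$. One of those terms has degree between $1$ and $s(W_{k-1})$ in $V^\perp$, so $s(V)\le s(W_{k-1})$.

The sets $\{V:s(V)\le s\}$ are open and increase with $D$. By compactness, $s^*$ equals the leap exponent of $f^*$ itself for all large $D$.

### 2.2. Balanced polynomials

A polynomial $P$ on $\mathbb R^N$ is *$\kappa$-balanced* if, for all $\xi\in\mathbb R^N$ and $j\ge2$,
$$\max_{|\zeta|=1}\nabla^jP(\xi)[\zeta^{\otimes j}]\ \ge\ \kappa\,\|\nabla^jP(\xi)\|.$$
A nonconstant balanced polynomial has no local maximum, because its lowest nonzero Taylor form takes a positive value. The property is preserved when we add any affine function, which will make it robust to sampling noise.

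**Lemma 2.** *Let $P$ be $\kappa$-balanced of degree at most $D$. Let $B$ be an open ball on which $\max_{2\le j\le s}\|\nabla^jP\|\ge\kappa$. Let $\Psi\in C^2(B)$ satisfy $\|\nabla^2\Psi\|\le\Lambda$, with $\Lambda\ge1$. There is $C=C(N,D,\kappa)$ such that, if $\beta^{2/s}\ge C\Lambda$, then*
$$\int h^2e^{\beta P+\Psi}\le C\beta^{-2/s}\int|\nabla h|^2e^{\beta P+\Psi}\qquad\text{for all }h\in C_c^\infty(B).$$

The proof is in Appendix B.

### 2.3. Slices through a deficient point

Fix a deficient $M_0$, and let $p<q$ be the number of its singular values equal to $1$. For $M$ near $M_0$, let $A$ be the sum of the $p$ leading terms of its singular value decomposition. By the spectral gap, $A$ is smooth in $M$. Let $V$ and $U$ be the column and row spaces of $A$. Choose orthonormal bases $V_\perp,U_\perp$ of their complements, depending smoothly on $A$. Then
$$M=A+V_\perp\,\xi\,U_\perp^\top,\qquad\xi\in\mathbb R^{(q-p)\times(r-p)}.$$
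The pair $(A,\xi)$ gives smooth coordinates on a product neighborhood $\mathcal N$ of $M_0=(A_0,\xi_0)$. We let $\xi$ range over a ball on which $\|\xi\|\le1-c$.

A *slice* is obtained by fixing $A$. The restriction $\ell_A(\xi)$ of $\ell$ to a slice is a polynomial, which we consider for all $\xi$.

Every $W\in\mathcal S(d,r)$ can be written as
$$W=W_*M+Q\,(I-M^\top M)^{1/2},$$
where $Q$ is an $r$-frame orthogonal to $W_*$. Let $\partial_\zeta$ be the derivative in $\xi$ along a fixed $\zeta$, with $(A,Q)$ held fixed. For a skew-symmetric $S$, let $Y_S$ be the vector field $W\mapsto WS$. Both also act on functions of $M$.

**Lemma 3.** *On $\{W:M\in\mathcal N\}$ the following hold, with constants independent of $d$.*

1. *For fixed $(A,Q)$, the map $\xi\mapsto W$ has first and second derivatives bounded by $C$.*
2. *Under the uniform measure, the density of $\xi$ given $(A,Q)$ is proportional to $e^{\Psi_0(A,\xi)}$, where $\Psi_0$ has first and second derivatives bounded by $Cd$.*
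3. *The field $X=\partial_\zeta+Y_S$ is smooth. It satisfies $|X|\le C$, $\ |XE|+|X^2E|\le C\|E\|_*$ and $|\mathrm{div}X|+|X\,\mathrm{div}X|\le Cd$.*

*Proof.* Let $P_U$ be the projector onto $U$. Then
$$(I-M^\top M)^{1/2}=(P_U-A^\top A)^{1/2}+U_\perp(I-\xi^\top\xi)^{1/2}U_\perp^\top,$$
which gives the first claim.

Under the uniform measure, $Q$ is independent of $M$ by rotation invariance. The matrix $M$ has density proportional to $\det(I-MM^\top)^{(d-q-r-1)/2}$ on $\{\|M\|<1\}$ [Chi03]. This determinant factorizes as $\det(I-AA^\top)\det(I-\xi\xi^\top)$. With $J$ the Jacobian of the coordinates, we may therefore take
$$\Psi_0=\log J+\tfrac{d-q-r-1}2\log\det(I-\xi\xi^\top).$$

Finally, $QU_\perp=(W-W_*M)U_\perp(I-\xi^\top\xi)^{-1/2}$. Hence $X(W)=W_*B_1(M)+WB_2(M)$ for smooth matrices $B_1,B_2$ that do not depend on $d$. Since $Y_S$ preserves the uniform measure, $\mathrm{div}X=\partial_\zeta\Psi_0$. These two facts give the last claim. ∎

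## 3. Freezing the link function: the random model

### 3.1. Rich links

We call the link *rich* for $F$ if it has the following two properties.

- **(R1)** For all $M\in\mathbb R^{q\times r}$, $v,w\in\mathbb R^q$ and $2\le j\le D$, the polynomial $g=(\partial_w\partial_v^{j-1}F)\circ M$ satisfies
$$\max_{\theta\in\ker M,\ |\theta|=1}\langle\phi,\,g\,(\theta\cdot z)^j\rangle\ge\tfrac15\|g\|.$$
- **(R2)** If $\partial_vF(0)\ne0$, then the linear form $\theta\mapsto\langle\phi,\partial_vF(0)\,(\theta\cdot z)\rangle$ on $\mathbb R^r$ is nonzero.

**Proposition 4.** *For every $F$ and every $r\ge C_0q\log D$, the Gaussian link is rich with probability at least $1-e^{-c_0r^2}$.*

The proof is in Appendix A. In the rest of this section, the link is rich, the target is visible, and $s$ is an integer with $s\ge\max(s^*,2)$.

### 3.2. Analysis of the loss landscape

For $M$ in the slice of $A$, put $n_j(M)=\max_{v\in V^\perp,|v|=1}\|(\partial_v^jF)\circ M\|$.

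**Lemma 5.** *For all $A$, $\xi$ and $j\ge2$,*
$$\tfrac15\,n_j(M)\le\max_{|\zeta|=1}\nabla^j\ell_A(\xi)[\zeta^{\otimes j}]\le\|\nabla^j\ell_A(\xi)\|\le C\,n_j(M).$$
*In particular, all the $\ell_A$ are $\kappa$-balanced for one $\kappa>0$.*

*Proof.* The derivative equals $\langle\phi,\nabla^jF(Mz)[(V_\perp\zeta U_\perp^\top z)^{\otimes j}]\rangle$. It involves only derivatives of $F$ along $V^\perp$, so polarization gives the upper bound.

If $M\theta=0$ then $A\theta=0$, so $\ker M\subset U^\perp$. Thus $v\theta^\top$ is a unit direction of the slice for unit vectors $v\in V^\perp$ and $\theta\in\ker M$. Now (1) and (R1) give the lower bound. ∎

A slice can be flat when the target is linear in the missing directions. In that case, a rotation of the frame supplies the way out.

**Lemma 6.** *At every deficient $M_0$, at least one of the following holds:*

- **(I)** *$\nabla^j\ell_{A_0}(\xi_0)\ne0$ for some $2\le j\le s$;*
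- **(II)** *some field $X=\partial_\zeta+Y_S$ has $X\ell(M_0)\ne0$ or $X^2\ell(M_0)>0$.*

*Proof.* Suppose (I) fails. We may assume $\nabla\ell_{A_0}(\xi_0)=0$, since otherwise (II) holds with $S=0$. By Lemma 5, $n_2=\dots=n_s=0$ at $M_0$. The range of $M_0$ contains $V$, and $s(V)\le s$. Hence $g=(\partial_vF)\circ M_0\ne0$ for some unit $v\in V^\perp$.

Take unit vectors $\theta\in\ker M_0$ and $e\perp\ker M_0$. Let $\zeta$ represent $v\theta^\top$ at $A_0$, and let $S=e\theta^\top-\theta e^\top$. Differentiating $\ell((M_0+\tau v\theta^\top)\exp(\sigma S))$ in $\tau$ and $\sigma$, and using $\partial_\theta g=0$, gives
$$b:=\partial_\zeta Y_S\ell(M_0)=\langle\phi,\partial_eg\,(\theta\cdot z)^2\rangle-\langle\phi,g\,(e\cdot z)\rangle.$$
We claim that $b\ne0$ for some choice of $e$ and $\theta$.

- If $g$ is not constant, choose $e$ with $\partial_eg=(\partial_{M_0e}\partial_vF)\circ M_0\ne0$. By (R1) with $w=\pm M_0e$, the first term takes both signs as $\theta$ varies. The second term does not depend on $\theta$.
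- If $g$ is constant, the first term vanishes. The nonzero form in (R2) vanishes on $\ker M_0$, because $\nabla\ell_{A_0}(\xi_0)=0$. It is therefore nonzero at some $e\perp\ker M_0$.

The $A$-component of $Y_S$ is $AS$, which does not depend on $\xi$. So the commutator $[\partial_\zeta,Y_S]$ is tangent to the slice and annihilates $\ell$ at $M_0$. Also $\partial_\zeta^2\ell(M_0)=0$. For $X=\partial_\zeta+Y_{\varepsilon S}$ we obtain $X^2\ell(M_0)=2\varepsilon b+O(\varepsilon^2)$, which is positive for small $\varepsilon$ with the sign of $b$. ∎

**Theorem 7 (Benign landscape).** *Let $f^*$ be visible at degree $D$, and let $r\ge C_0q\log D$. With probability at least $1-e^{-c_0r^2}$ over the Gaussian link, the following hold for all $d>2r$ and all $W_*$.*

1. *Every local maximum of $L$ on $\mathcal S(d,r)$ is complete.*
2. *If $s^*\le2$, Stiefel gradient flow converges to a complete point from almost every initialization.*

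*Proof.* Work on the event of Proposition 4, and let $W$ be deficient. In case (I), $\ell_{A_0}$ is balanced and nonconstant, so it has no local maximum. Varying $\xi$ at fixed $(A_0,Q)$ shows that $W$ is not one either. In case (II), $L$ exceeds $L(W)$ at points arbitrarily close to $W$ on the integral curve of $X$.

If $s^*\le2$, take $s=2$. In both cases, a deficient critical point then has a positive Hessian eigenvalue. Gradient flow of an analytic function on a compact manifold converges, by Łojasiewicz's theorem. By the center-stable manifold theorem, the initial conditions that converge to such critical points form a null set (see [LPPSJR19]). ∎

### 3.3. Langevin dynamics

For $s^*\ge3$ there are degenerate saddles, and a small sampling error can turn them into shallow traps. We therefore add noise. Give $\mathcal S(d,r)$ its canonical metric, and let $\hat L=L+E$, where $E$ is any smooth perturbation. Let $(W_t)$ be the diffusion with generator
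$$\nabla\hat L\cdot\nabla+\beta^{-1}\Delta.$$
It is reversible for the probability measure $\pi\propto e^{\beta\hat L}\,d\mathrm{vol}$. For $\eta\in(0,1)$, let
$$\Omega=\{W:\ \sigma_q(W_*^\top W)\le1-\eta\}$$
be the set where some hidden direction has not been found to accuracy $\eta$. Here $\sigma_q$ is the smallest of the $q$ singular values.

**Theorem 8 (Recovery from every start).** *There are $K$ and $C$ such that, if*
$$\beta\ge Kd^{s/2}\qquad\text{and}\qquad\|E\|_*\le d/\beta,\tag{2}$$
*then from every initial point:*

1. *$\displaystyle\frac1T\int_0^T\mathbb P(W_t\in\Omega)\,dt\le C\beta^{-2/s}+\frac{C\beta^{2-2/s}}T$ for all $T>0$;*
2. *$\mathbb P(W_t\in\Omega)\le C\beta^{-2/s}$ for all $t\ge\beta^3$.*

The diffusion need not mix on these time scales, since there may be many complete local maxima. The proof does not follow the trajectory from saddle to saddle. It shows instead that no nearly stationary law can put much mass on $\Omega$.

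**Proposition 9.** *Under (2), every smooth $h$ on $\mathcal S(d,r)$ satisfies*
$$\int_\Omega h^2\,d\pi\le C\beta^{-2/s}\int\big(|\nabla h|^2+h^2\big)\,d\pi.\tag{3}$$

*Proof.* We first show that each deficient $M_0$ has a neighborhood $\mathcal N$, independent of $d$, such that
$$\int h^2d\pi\le C\beta^{-2/s}\int|\nabla h|^2d\pi\quad\text{if }h\text{ is supported in }\{M\in\mathcal N\}.\tag{4}$$

*Case (I).* After shrinking $\mathcal N$ and $\kappa$, we have $\max_{2\le j\le s}\|\nabla^j\ell_A\|\ge\kappa$ on $\mathcal N$. Given $(A,Q)$, the density of $\xi$ under $\pi$ is proportional to $e^{\beta\ell_A+\Psi}$, with $\Psi=\Psi_0+\beta E$. Lemma 3 and (2) give $\|\nabla_\xi^2\Psi\|\le Cd$ and $|\nabla_\xi h|\le C|\nabla h|$. For $K$ large, Lemma 2 applies. Integrating it over $(A,Q)$ gives (4).

*Case (II).* Put $\psi=\mathrm{div}X+\beta X\hat L$, so that $\int Xg\,d\pi=-\int g\psi\,d\pi$ for $g$ supported in $\{M\in\mathcal N\}$. By Lemma 3 and (2),
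$$\psi=\beta X\ell+O(d),\qquad X\psi=\beta X^2\ell+O(d).$$
For small $\mathcal N$ and large $K$, either $\psi$ has constant sign and $|\psi|\ge c\beta$, or $X\psi\ge c\beta$. In the first case,
$$c\beta\int h^2d\pi\le\Big|\int X(h^2)\,d\pi\Big|\le2\|h\|_{L^2(\pi)}\|Xh\|_{L^2(\pi)}.$$
In the second case,
$$0\le\int(Xh+\psi h)^2d\pi=\int(Xh)^2d\pi-\int h^2\,X\psi\,d\pi.$$
Both give $\int h^2d\pi\le C\beta^{-1}\int|\nabla h|^2d\pi$, which implies (4) because $s\ge2$.

The set $\{\|M\|\le1,\ \sigma_q(M)\le1-\eta\}$ is compact and does not depend on $d$. Choose finitely many smooth functions $\vartheta_i(M)$, each supported in one such neighborhood, with $\sum_i\vartheta_i^2\ge1$ on this set. Apply (4) to each $\vartheta_ih$ and sum. ∎

### 3.4. Proof of Theorem 8

We use two classical results on the semigroup $P_t=e^{t(\Delta+\nabla G\cdot\nabla)}$ of a compact connected manifold.

- *Wang's Harnack inequality* [Wan97]. If $\mathrm{Ric}-\nabla^2G\succeq-R$ with $R>0$, then for $g\ge0$ and $a>1$,
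$$(P_tg)^a(W)\le P_t(g^a)(W')\,\exp\Big(\frac{aR\,\mathrm{dist}(W,W')^2}{2(a-1)(1-e^{-2Rt})}\Big).$$
- *Stein's analyticity theorem* [Ste70, Chapter III]. On $L^b$ of the invariant measure, with $1<b\le2$, the semigroup extends analytically, by contractions, to the sector $|\arg t|<\pi(b-1)/b$.

The canonical metric has nonnegative curvature, since it is a quotient of a bi-invariant metric. Its diameter is at most $C$, because any two frames lie in a common subspace of dimension $2r+1$. Unit-speed geodesics have the form $e^{tZ}W$ with $\|Z\|_F\le C$, so the Riemannian Hessian of $\hat L$ is bounded by $C$.

Apply the Harnack inequality with $G=\beta\hat L$, $R=C\beta$, $t=1/\beta$ and $a=\beta+1$, and integrate over $W'\sim\pi$. This gives $\mathbb E\,g(W_1)\le C\|g\|_{L^a(\pi)}$. By duality, the density $\rho_t$ of $W_t$ with respect to $\pi$ satisfies
$$\|\rho_t\|_{L^b(\pi)}\le\|\rho_1\|_{L^b(\pi)}\le C\qquad\text{for }t\ge1,\quad b=1+1/\beta.$$

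*Part 1.* Jensen's inequality gives $\int\rho_1\log\rho_1\,d\pi\le\beta\log\int\rho_1^b\,d\pi\le C\beta$. The entropy decreases at rate $\frac4\beta\int|\nabla\sqrt{\rho_t}|^2d\pi$, so
$$\int_1^\infty\!\!\int|\nabla\sqrt{\rho_t}|^2\,d\pi\,dt\le C\beta^2.$$
Apply (3) to $h=\sqrt{\rho_t}$ and integrate in time. The interval $[0,1]$ contributes at most $1/T$.

*Part 2.* Stein's theorem and Cauchy's estimate give $\|\partial_t\rho_t\|_{L^b(\pi)}\le C\beta/t$ for $t\ge2$. Integration by parts and Hölder's inequality then yield
$$\int|\nabla\rho_t^{b/2}|^2d\pi=-\frac{b^2\beta}{4(b-1)}\int\rho_t^{b-1}\partial_t\rho_t\,d\pi\le\frac{C\beta^3}t.$$
For $t\ge\beta^3$, apply (3) to $h=\rho_t^{b/2}$:
$$\mathbb P(W_t\in\Omega)\le\Big(\int_\Omega\rho_t^b\,d\pi\Big)^{1/b}\le(C\beta^{-2/s})^{1/b}\le C\beta^{-2/s}.\qquad∎$$

## 4. Narrow students

### 4.1. A failure case: below the critical width

**Theorem 10.** *Take scalar labels.*

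1. *Let $r<2q$, and let $\bar f\in L^2(\gamma_r)$ be arbitrary. For one of the two targets $\pm(|u|^2-q)$, the correlation $L$ has a global maximum with $\mathrm{rank}\,M<q$.*
2. *Let $q\ge2$, $D\ge C_0q^3$ and $r\le c_0q\log D$. Let $f^*(u)=H_2(u_q)\sum_{i<q}H_{D-2}(u_i)$. With probability at least $0.9$, the Gaussian link of degree $D$ gives a local maximum with $\mathrm{rank}\,M<q$.*

*Proof of part 1.* With $z=W^\top x$, we have $\mathbb E[|u|^2-q\mid z]=|Mz|^2-\mathrm{tr}(M^\top M)$. Hence $L=\pm\mathrm{tr}(\Sigma M^\top M)$, where $\Sigma=\mathbb E[\bar f(z)(zz^\top-I)]$. One of the matrices $\pm\Sigma$ has fewer than $q$ positive eigenvalues. For that sign, the maximum is attained when $M^\top M$ is the projector onto the positive eigenspace. ∎

Part 2 is proved in Appendix C.

### 4.2. Complex weights

The obstruction in part 1 is a sign, and complex weights remove it. Let $W\in\mathbb C^{d\times q}$ have orthonormal columns. Feed the student $z=W^\top(x+ix')$, where $x'\sim\gamma_d$ is independent noise. With independent standard complex Gaussian vectors $\chi_\alpha\in\mathbb C^m$, set
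$$\varphi(z)=\sum_{|\alpha|\ge1}2^{-|\alpha|}\chi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad L_{\mathbb C}(W)=\mathrm{Re}\,\mathbb E[y\cdot\varphi(z)].$$
The law of this link does not depend on the target, not even through a degree.

**Theorem 11.** *Let $f^*$ have intrinsic dimension $q$. Almost surely, at every local maximum of $L_{\mathbb C}$, the matrix $M=W_*^\top W$ is unitary.*

*Proof.* Let $F_\infty(a)=\sum_\alpha\mathbb E[yH_\alpha(u)]a^\alpha/\sqrt{\alpha!}$, an entire function. As in Proposition 1, $\mathbb E[ye^{\omega\cdot z}]=F_\infty(M\omega)$. Thus $\Gamma_\alpha(M)=\mathbb E[yz^\alpha]/\sqrt{\alpha!}$ is a coefficient of $F_\infty\circ M$. It is a holomorphic polynomial in $M$, and by Cauchy–Schwarz it is bounded by $C2^{|\alpha|/2}$ on $\mathcal B=\{\|M\|\le1\}$. Almost surely, the series
$$L_{\mathbb C}=\mathrm{Re}\sum_\alpha2^{-|\alpha|}\chi_\alpha\cdot\Gamma_\alpha(M)$$
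converges uniformly on $\mathcal B$. The lift of Section 2.3, with conjugate transposes, shows that a local maximum in $W$ is a local maximum in $M\in\mathcal B$.

We use the standard uniqueness argument for Gaussian maxima [KP90]. Fix a closed rational ball, and fix all the real Gaussian coordinates except one. The maximum of $L_{\mathbb C}$ over the intersection of this ball with $\mathcal B$ is convex in the remaining coordinate, hence differentiable almost everywhere. At a point of differentiability, all maximizers share the corresponding coordinate of $\Gamma$. So, almost surely, for every rational ball, all maximizers have the same $F_\infty\circ M$.

Suppose $M_0=V\mathrm{diag}(I_p,\xi_0)U^*$ is a local maximum, with $U,V$ unitary, $p<q$ and $\|\xi_0\|<1$. As a function of the block $\xi$, $L_{\mathbb C}$ is the real part of a holomorphic function. By the maximum principle it is constant near $\xi_0$. By the previous paragraph, $F_\infty(V\mathrm{diag}(I_p,\xi)\,\omega)$ does not depend on $\xi$, first near $\xi_0$ and then everywhere.

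Therefore $\partial_vF_\infty=0$ for the last column $v$ of $V$. Since $F_\infty$ has real coefficients, the same holds for $\mathrm{Re}\,v$ and $\mathrm{Im}\,v$. This contradicts the assumption on the intrinsic dimension. ∎

## 5. Sample Complexity Guarantees

We return to real weights. Given i.i.d. samples $(x_i,y_i)_{i\le n}$, let
$$\hat L_n(W)=\frac1n\sum_{i=1}^ny_i\cdot\bar f_n(W^\top x_i),\qquad\bar f_n(z)=\bar f(z)\,\vartheta(z/\log n),$$
where $\vartheta$ is a fixed smooth, compactly supported function equal to $1$ on the unit ball.

**Theorem 12.** *Assume $\mathbb E\exp(|y|^\delta)<\infty$ for some $\delta>0$. Let $f^*$ be visible at degree $D$, let $r\ge C_0q\log D$, and let $s\ge\max(s^*,2)$ and $\eta\in(0,1)$. With probability at least $1-e^{-c_0r^2}$ over the link, the following holds for all large $d$.*

*Run Langevin dynamics on $\hat L_n$ with*
$$\beta=d^{s/2}\log d,\qquad n\ge d^{s-1}(\log d)^C.$$
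*With probability at least $1-C/n$ over the sample, for every initial point:*

1. *$\mathbb P(W_t\in\Omega)\le C/\log d$ when $t$ is drawn uniformly from $[0,d^{s-1}\log^3d]$;*
2. *$\mathbb P(W_t\in\Omega)\le C/d$ for every $t\ge\beta^3$.*

*Proof.* Let $E(W)=\hat L_n(W)-\mathbb E[y\cdot\bar f(W^\top x)]$ on $\mathbb R^{d\times r}$. Appendix D shows that, for $n\ge d$ and with probability at least $1-C/n$,
$$\|E\|_*\le C(\log n)^C\sqrt{d/n}.\tag{5}$$
For the stated $n$, with a large enough power of $\log d$, this is at most $d/\beta$. Proposition 4 and Theorem 8 complete the proof. ∎

Comparing the uniform error (5) with the *gradient* of the signal at overlap $d^{-1/2}$ would require $n\gtrsim d^s$. Balanced polynomials tolerate every linear perturbation, so only *Hessians* have to be compared. This saves the factor $d$.

**Remark (Label encodings).** If the raw response is a real variable, one may take $y$ to be its one-hot encoding on a finite partition into intervals. The compactness argument of Section 2.1 shows that, for a fine enough partition and large $D$, $s^*$ equals the generative leap exponent of [DLB25]. That exponent is at most $2$ for polynomial targets [DLB25], so Theorem 12 then needs $\tilde O(d)$ samples.

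## 6. Conclusions

**Summary.** The spurious optima of a frozen link are an effect of narrowness. A random link of width $O(q\log D)$ removes them, and so does a holomorphic link on $q$ complex columns. For the real link, the unused columns make every relevant Taylor form change sign. This one property controls saddles of all orders as well as the sampling error.

**Limitations and Future Work.** For $s^*\ge3$ we prove recovery for Langevin dynamics only, and noiseless gradient flow remains open. Time is continuous. The constants in Theorems 8 and 12 come from compactness and are not explicit. We prove no lower bound on the number of samples. For degrees below $C_0q^3$, our two bounds on the critical width can differ by a factor of order $\log q$.

## Organization of the Appendix

Appendix A shows that Gaussian links are rich. Appendix B proves the inequality for balanced polynomials. Appendix C constructs deficient local maxima. Appendix D bounds the sampling error. In Appendices A and C, all constants are numerical.

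## Appendix A. Gaussian links are rich: proof of Proposition 4

The linear coefficients of $\phi$ form a Gaussian $r\times m$ matrix. This matrix is almost surely injective on the subspace $\{\partial_vF(0):v\in\mathbb R^q\}$, whose dimension is at most $q\le r$. This proves (R2).

For (R1), fix $j$ and put $k=r-q\ge r/2$. Let $\mathcal G$ be the set of unit-norm polynomials of the form $(\partial_w\partial_v^{j-1}F)\circ T$, with $T\in\mathbb R^{q\times q}$. For $\omega=(O,g)\in\Theta=\mathcal S(r,q)\times\mathcal G$, define
$$P_\omega(\theta)=\frac1{\sqrt{j!}}\big\langle\phi,\;g(O^\top z)\,(\theta\cdot z)^j\big\rangle,\qquad\theta\in O^\perp.$$
Every $M$ can be written as $TO^\top$, and then $O^\perp\subset\ker M$. So it suffices to prove that $\max_{|\theta|=1}P_\omega(\theta)\ge1/5$ for all $\omega$.

The polynomials $g(O^\top z)$ and $(\theta\cdot z)^j$ depend on orthogonal sets of variables. Hence $P_\omega$ is a centered Gaussian form with covariance $(\theta\cdot\theta')^j$.

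**Step 1: a single form.** We define a norm $N$ and a functional $Z$ on forms of degree $j$.

- For $j\ge3$, let $N(P)$ and $Z(P)$ be the $L^2$ norms of $P$ and of its positive part, for the uniform probability on the sphere.
- For $j=2$ and $P(\theta)=\theta^\top B\theta$, let $N=\|B\|_F/k$ and $Z=\|B_+\|_F/k$, where $B_+$ is the positive part of the symmetric matrix $B$.

In both cases $Z$ is rotation invariant and $1$-Lipschitz for $N$. Moreover $N(P)^2=Z(P)^2+Z(-P)^2$, and $\max_{|\theta|=1}P\ge Z(P)$ whenever $Z(P)>0$. Since $\frac12\le\mathbb EN(P_\omega)^2\le1$, symmetry gives $\mathbb EZ(P_\omega)^2\ge1/4$.

We claim that the covariance operator of $P_\omega$ for the norm $N$ has norm at most $3/k^2$. For $j=2$ it equals $k^{-2}I$. For $j\ge3$ it has trace $1$ and is scalar on each space of spherical harmonics. The spaces of degree at least $2$ have dimension at least $k^2/3$. In degrees $0$ and $1$, the eigenvalues are $\mathbb E(\theta\cdot\theta')^j$ and $\mathbb E(\theta\cdot\theta')^{j+1}$. Each of these is zero or at most $\mathbb E(\theta\cdot\theta')^4\le3/k^2$. This proves the claim.

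Gaussian concentration now gives $\mathrm{Var}\,Z\le3/k^2$. Hence $\mathbb EZ\ge0.4$ for large $k$, and
$$\mathbb P\big(Z(P_\omega)<0.3\big)\le e^{-k^2/600}.\tag{6}$$

**Step 2: increments.** For two frames $O,O'$ there is an orthogonal matrix $R$ with $RO=O'$ and $\|R-I\|\le6\|O-O'\|$. If $\|O-O'\|<1/3$, take the polar factor of $O'O^\top+(I-O'O'^\top)(I-OO^\top)$, a matrix within $3\|O-O'\|$ of $I$. Otherwise any $R$ with $RO=O'$ works.

Consider the two maps $\mathsf p\mapsto g(O^\top z)\,\mathsf p(z)$ and $\mathsf p\mapsto g'(O'^\top z)\,\mathsf p(R^\top z)$, on forms $\mathsf p$ of degree $j$ on $O^\perp$. A rotation acts on forms of degree $i$ through $R^{\otimes i}$. So these maps differ in operator norm by at most
$$\varrho(\omega,\omega')=\|g-g'\|+6D\|O-O'\|.$$
Hence the Gaussian form $P_\omega-P_{\omega'}\circ R$ has covariance at most $\varrho^2$ times that of $P_\omega$. By Step 1 and concentration,
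$$\mathbb P\big(|Z(P_\omega)-Z(P_{\omega'})|>\varrho\,(1+t)\big)\le e^{-k^2t^2/6}.\tag{7}$$

**Step 3: covering numbers.** The coefficients of $(\partial_w\partial_v^{j-1}F)\circ T$ are polynomials of degree at most $D$ in the $n_0=q^2+2q$ variables $(T,v,w)$. Warren's theorem [War68] states that $J\ge n_0$ such polynomials have at most $(4eDJ/n_0)^{n_0}$ strict sign patterns.

Let $g_1,\dots,g_I\in\mathcal G$ be $\epsilon$-separated, with $\epsilon\le1$. A standard Gaussian linear functional has opposite signs on a given pair with probability at least $\epsilon/\pi$. So there are $J=n_0+\lceil2\pi\epsilon^{-1}\log I\rceil$ functionals that give the $g_i$ distinct strict sign patterns. Thus $I\le(4eDJ/n_0)^{n_0}$, which implies $\log I\le Cn_0\log(D/\epsilon)$.

The volume bound covers $\mathcal S(r,q)$ at radius $\epsilon/D$ in operator norm by $(CD/\epsilon)^{qr}$ points. Therefore $(\Theta,\varrho)$ has $2^{-i}$-nets $\Theta_i$ with $\log|\Theta_i|\le Ci\,qr\log D$. For $C_0$ large, this is at most $ik^2/12000$.

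**Step 4: chaining.** Apply (6) to all points of $\Theta_{10}$. For $i>10$, apply (7) with $t=\sqrt i$ to each point of $\Theta_i$ and its nearest point in $\Theta_{i-1}$. Outside an event of probability $e^{-cr^2}$, all net points satisfy
$$Z\ge0.3-\sum_{i>10}2^{1-i}(1+\sqrt i)\ge0.2.$$
By continuity this holds on all of $\Theta$. A union bound over $j\le D\le e^{r/C_0}$ completes the proof. ∎

## Appendix B. Balanced polynomials: proof of Lemma 2

**Step 1: affine $\Psi$.** Let $\beta\ge1$. Then $\Phi=\beta P+\Psi$ is a nonconstant $\kappa$-balanced polynomial on $\mathbb R^N$. Put
$$\omega(x,\rho)=\sum_{j=1}^D\rho^j\|\nabla^j\Phi(x)\|.$$
For a large constant $H$ chosen below, define $\rho(x)$ by $\omega(x,\rho(x))=H$. Let $B_x$ be the closed ball of center $x$ and radius $\rho(x)$. Until $H$ is fixed, all constants depend only on $N$, $D$ and $\kappa$.

Taylor's formula gives $\omega(y,\rho)\le C\omega(x,\rho)$ whenever $|x-y|\le\rho$. Also $\omega(y,\lambda\rho)\ge\lambda\,\omega(y,\rho)$ for $\lambda\ge1$. Hence, for $y\in B_x$,
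$$|\Phi(y)-\Phi(x)|\le H,\qquad|\nabla\Phi(y)|\le\frac{CH}{\rho(x)},\qquad C^{-1}\le\frac{\rho(y)}{\rho(x)}\le C.\tag{8}$$

Consider the polynomials of degree at most $D$ that vanish at $0$, satisfy the balance condition at $0$, and have $\omega(0,1)=1$. They form a compact set, and each has a positive maximum on the unit ball. After rescaling, we find $a\in(0,1)$ such that
$$\max_{B_x}\Phi\ge\Phi(x)+3aH\qquad\text{for all }x.$$
By the gradient bound in (8), $\Phi\ge\Phi(x)+2aH$ on a subset $B_x^+\subset B_x$ of relative volume at least $c$. Likewise, $\Phi\le\Phi(x)+aH$ on the ball $B_x^-$ of center $x$ and radius $c\rho(x)$.

The Poincaré inequality on a ball gives
$$\int_{B_x}h^2\le C\int_{B_x^+}h^2+C\rho(x)^2\int_{B_x}|\nabla h|^2.$$
Inserting the bounds on $\Phi$, we get
$$\int_{B_x^-}h^2e^\Phi\le Ce^{-aH}\int_{B_x}h^2e^\Phi+Ce^{2H}\rho(x)^2\int_{B_x}|\nabla h|^2e^\Phi.$$
Integrate this inequality against $\rho(x)^{-N}dx$ over $\mathbb R^N$. By (8), for each $y$, this measure gives mass at least $c$ to $\{x:y\in B_x^-\}$ and mass at most $C$ to $\{x:y\in B_x\}$. Fubini's theorem yields
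$$\int h^2e^\Phi\le Ce^{-aH}\int h^2e^\Phi+Ce^{2H}\int\rho^2|\nabla h|^2e^\Phi.$$
Fix $H$ with $Ce^{-aH}\le1/2$. At each point of $B$ we have $\kappa\beta\rho^j\le H$ for some $2\le j\le s$. Hence $\rho\le C\beta^{-1/s}$ on $B$, and the inequality follows.

**Step 2: general $\Psi$.** Choose smooth functions $\vartheta_i$ with $\sum_i\vartheta_i^2=1$, with supports of diameter at most $\Lambda^{-1/2}$, and with $\sum_i|\nabla\vartheta_i|^2\le C\Lambda$. On $B\cap\mathrm{supp}\,\vartheta_i$, the function $\Psi$ is within $1/2$ of an affine function. Apply Step 1 to each $\vartheta_ih$ and sum:
$$\int h^2e^{\beta P+\Psi}\le C\beta^{-2/s}\int\big(|\nabla h|^2+\Lambda h^2\big)e^{\beta P+\Psi}.$$
The last term is absorbed by the left side when $\beta^{2/s}\ge2C\Lambda$. ∎

## Appendix C. Deficient maxima: proof of Theorem 10, part 2

For $\mu\in\mathbb R^r$, define the symmetric matrix $B(\mu)$ by
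$$\theta^\top B(\mu)\theta=\frac{\langle\phi,(\mu\cdot z)^{D-2}(\theta\cdot z)^2\rangle}{\sqrt{2(D-2)!}}.$$
If $M$ has rows $\mu_1,\dots,\mu_q$, then $\ell(M)=\sqrt{\mathsf c_D}\,\mu_q^\top\big(\sum_{i<q}B(\mu_i)\big)\mu_q$. It suffices to find unit vectors with $\sum_{i<q}B(\mu_i)\prec0$. The matrix with rows $\mu_1/q,\dots,\mu_{q-1}/q,0$ is then a local maximum.

**The law of one matrix.** For a unit $\mu$, computing in an orthonormal basis that starts with $\mu$ gives
$$B(\mu)=\nu\,\mu\mu^\top+\mu b^\top+b\mu^\top+\tau(I-\mu\mu^\top)+G.$$
The four centered Gaussian components are independent, and have the following laws.

- The scalar $\nu$ has variance $D(D-1)/2$.
- The vector $b\in\mu^\perp$ has covariance $\frac{D-1}2I$.
- The scalar $\tau$ has variance $1/(r-1)$.
- The matrix $G$ is traceless on $\mu^\perp$, with $\mathrm{Var}(\theta^\top G\theta)\le1$ for unit $\theta$.

**Many nearly independent trials.** Since $r\ge2$ and $D$ is large, a volume bound gives $N=\lceil D^{r/10}\rceil$ unit vectors with $|\mu\pm\mu'|\ge D^{-1/4}$ for each pair. The Fock inner product of two products of $D$ linear forms is the permanent of their matrix of inner products. So an entry of $B(\mu)$ and an entry of $B(\mu')$ have covariance at most
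$$D^2|\mu\cdot\mu'|^{D-4}\le D^2e^{-\sqrt D/3}$$
in absolute value.

In the adapted bases, the upper-triangular entries of each matrix are independent, with variance at least $1/2$. Their total number is at most $r^2N\le\exp(CD^{1/3}\log^2D)$. For $C_0$ large, the $N$ matrices are therefore within total variation distance $0.01$ of independent ones. We may treat them as independent.

**Selection.** Split the vectors into $q-1$ nearly equal groups, and put $\lambda=\sqrt{(\log D)/20}$. In each group, select the first vector for which
$$\tau\le-\lambda\qquad\text{and}\qquad\nu\le-\lambda-D\sqrt r.$$
Each vector qualifies with probability at least $D^{-r/20}e^{-Cr}$. Since $q\le r$ and $D$ is large, all groups succeed with probability at least $0.99$.

Using $\mu b^\top+b\mu^\top\preceq D\sqrt r\,\mu\mu^\top+bb^\top/(D\sqrt r)$, the selected vectors satisfy
$$\sum_{i<q}B(\mu_i)\preceq-(q-1)\lambda I+\sum_iG_i+\frac1{D\sqrt r}\sum_ib_ib_i^\top.$$
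The selection does not involve the $G_i$ or the $b_i$. The usual net bounds give $\mathbb E\|\sum G_i\|\le C\sqrt{qr}$ and $\mathbb E\|\sum b_ib_i^\top\|\le CDr$. By Markov's inequality, with probability at least $0.95$ the right side is at most $(C\sqrt{qr}-(q-1)\lambda)I$. This is negative definite when $r\le c_0q\log D$. ∎

## Appendix D. The sampling error: proof of (5)

Let $Y=(\log n)^{2/\delta}$ and $\tilde y=y\,\mathbf 1\{|y|\le Y\}$. With probability at least $1-C/n$, all samples have $\tilde y_i=y_i$ and $|x_i|\le n$. On this event, for $j\in\{1,2\}$ and $\|\Delta\|_F=1$, the derivative $\nabla^j\hat L_n(W)[\Delta^{\otimes j}]$ is the empirical mean of
$$\Xi=\tilde y\cdot\nabla^j\bar f_n(W^\top x)\big[(\Delta^\top x)^{\otimes j}\big].$$

Replacing $(\tilde y,\bar f_n)$ by $(y,\bar f)$ changes $\Xi$ only when $|y|>Y$ or $|W^\top x|\ge\log n$. This event has probability at most $Ce^{-c\log^2n}$. By Cauchy–Schwarz, $\mathbb E\,\Xi$ is within $C/n$ of the population derivative.

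The first three derivatives of $\bar f_n$ are bounded by $C(\log n)^D$. With $\Lambda=CY(\log n)^D$, the variable $\Xi$ has subexponential norm at most $\Lambda$. It is also Lipschitz in $(W,\Delta)$, with constant $\Lambda(1+|x|)^3$.

The pairs $(W,\Delta)$ have an $n^{-4}$-net of size $\exp(Cd\log n)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ the deviation on this net is at most
$$C\Lambda\Big(\sqrt{\tfrac{d\log n}n}+\tfrac{d\log n}n\Big).$$
Moving off the net adds at most $C\Lambda/n$. Since $n\ge d$, this proves (5). ∎
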